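# The Price of Invariant Embeddings in Coreset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-invariant coreset methods solve a $k$-center problem between orbits after replacing the quotient metric by the Euclidean distance between invariant features. We ask how much covering radius this replacement must cost when the features are chosen as well as possible before the pool is seen. The known guarantee is the Euclidean distortion of the orbit space. For finite orthogonal groups, we show that the cost is governed instead by a limit of snowflake distortions, evaluated only at the stabilizers of the samples. On a compact domain without symmetric samples, selection is possible within a factor $1+\varepsilon$, however large the distortion. On $\mathbb R^n$, this is possible exactly when $n\le2$ or the group is generated by reflections, and all other groups are separated from $1$ by a universal gap. For cyclic shifts of prime length $p$, the optimal factor is $\Theta(\sqrt{\log p})$ on raw signals and $1$ on centered and normalized ones.

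## I. Introduction

Coreset methods for active learning spend the label budget on a subset that covers the unlabeled pool with a small radius [1], [2]. When labels are invariant under a group $G$, it is the orbits that need to be covered. The GRINCO framework of Ayres, Bermudez, de Almeida and Borsoi [3] therefore poses the $k$-center problem in the quotient metric $d_G$. Since aligning orbits can be expensive, it carries out the selection with the distance $\|h(x)-h(y)\|$, where $h$ is an orbit-separating invariant. The effect of this substitution on coverage in $d_G$ is not quantified in [3]. This raises a natural question: *how close to optimal can the selected coreset be, on every pool, for the best choice of $h$?*

The available answer comes from bilipschitz invariant theory. Cahill, Iverson and Mixon [4] transfer Euclidean algorithms to orbit spaces at a loss controlled by the distortion of $h$. The least distortion is $q\sin\frac{\pi}{2q}$ for planar rotations of order $q$, $\sqrt2$ for a global sign change, and $1$ for reflection groups [4], [5]. Linear images of max filter banks approach these values [6]. Distortion is bounded below by local contributions from stabilizers [5], but it also has global obstructions. These include the flat tori of Khot and Naor [7], which Das and Rosendal recently found inside shift quotients of the Hilbert sphere [8].

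However, $k$-center selection only compares distances. The relevant notion is thus the ordinal relaxation of Alon et al. [9], who studied finite metric spaces. A finite metric space can be embedded with all comparisons preserved, whereas here one map must serve all pools in a continuum. We will see that this leads to small powers of $d_G$. Related kernels have been studied for other purposes. No positive power of the distance on a flat cylinder has negative type [10], logarithmic kernels on two-point homogeneous spaces are treated in [11], and snowflakes of cones are embedded up to constant factors in [12]. To our knowledge, the optimal selection guarantee has not been studied.

Our contributions are the following.

- We express the optimal guarantee through one constant $\sigma$ attached to each stabilizer. The lower bound requires no regularity of $h$ and also applies to the greedy algorithm.
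- We classify the finite groups with $\sigma=1$ and prove a universal gap. For planar rotations, the resulting guarantee is better than any bilipschitz invariant can achieve.
- We determine the order of the guarantee for cyclic shifts, and show that normalization removes the loss when the length is prime.

Section II fixes notation, Section III states the results, Section IV applies them, and Section V concludes. The longer proofs are in the appendices.

## II. Background on coresets, quotient metrics and kernels

### A. Coresets in the quotient space

Let $G\le O(n)$ be finite, and write
$$d(x,y)=d_G(x,y)=\min_{g\in G}\|x-gy\|.$$
This distance scales linearly under dilations and is Euclidean along each ray from the origin. The quotient is doubling, since its balls are 1-Lipschitz images of Euclidean balls of the same radius. Let $G_x$ be the stabilizer of $x$. If $4r\le\|gx-x\|$ for all $g\notin G_x$, then
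$$d_G(x+v,x+w)=d_{G_x}(v,w)\qquad(\|v\|,\|w\|\le r).\tag{1}$$

The data domain $\mathcal X$ is either $\mathbb R^n$ or a nonempty compact $G$-invariant subset. An *orbit-separating invariant* is a map $h:\mathcal X\to\mathbb R^m$, for some finite $m$, such that $D_h(x,y):=\|h(x)-h(y)\|$ vanishes exactly when $d(x,y)$ does.

For a finite pool $P\subset\mathcal X$ and $S\subseteq P$, put $r(S)=\max_{x\in P}\min_{s\in S}d(x,s)$. Define $r_h(S)$ in the same way from $D_h$. For a budget $K$, let $r^*=\min_{|S|=K}r(S)$. The *greedy* algorithm starts anywhere in $P$ and repeatedly adds a point that is $D_h$-farthest from those already chosen.

### B. Kernels and dimension reduction

A kernel has *negative type* if it equals $\|f(x)-f(y)\|^2$ for a Hilbert-valued map $f$. Such kernels are closed under nonnegative combinations and pointwise limits. If $\Phi$ has negative type, then so do $\Phi^\beta$ for $0<\beta\le1$ and $1-e^{-\Phi}$, and $e^{-\Phi}$ is positive definite [13].

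We use the following case of a theorem of Gottlieb and Krauthgamer [14, Theorem 1.2].

**(GK)** *For every doubling subset $Y$ of a Hilbert space and every $\eta>0$, there are $m<\infty$ and $T:Y\to\mathbb R^m$ with $\|y-y'\|^{1/2}\le\|Ty-Ty'\|\le(1+\eta)\|y-y'\|^{1/2}$.*

It is stated there for finite sets, with $m$ depending only on $\eta$ and the doubling constant. The general case follows by taking pointwise limits.

## III. Proposed approach: selection through order-preserving invariants

### A. The price of an embedding

**Definition 1.** For an orbit-separating invariant $h$, let $\kappa(h)$ be the least $\kappa\in[1,\infty]$ such that $r(S)\le\kappa r^*$ for every pool, every budget $K$, and every $K$-subset $S$ minimizing $r_h$. Define $\kappa^{\rm gr}(h)$ likewise, with $S$ ranging over all greedy outputs. The *price* of $G$ on $\mathcal X$ is $\kappa_G(\mathcal X)=\inf_h\kappa(h)$.

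**Definition 2.** An invariant map $h$ is *$\rho$-monotone* if
$$d(x',y')>\rho\,d(x,y)\quad\Longrightarrow\quad D_h(x',y')\ge D_h(x,y).$$
It is *strictly $\rho$-monotone* if the conclusion is always strict. In that case it separates orbits.

**Proposition 1.** *If $h$ is strictly $\rho$-monotone, then $\kappa(h)\le\rho$ and $\kappa^{\rm gr}(h)\le2\rho$.*

*Proof.* Assign each pool point to a nearest center of a $d$-optimal coreset. Let $(x,y)$ be the assigned pair with the largest $D_h$. Then $d(x,y)\le r^*$, and a minimizer $S$ has $r_h(S)\le D_h(x,y)$. Strict monotonicity gives $r(S)\le\rho r^*$.

For a greedy output we follow [2]. Adding one more farthest point gives $K+1$ points at mutual $D_h$-distance at least $r_h(S)$. Two of them share a center, so some pair has $d(x,y)\le2r^*$ and $r_h(S)\le D_h(x,y)$. We conclude as before. ∎

### B. A formula for the price

**Definition 3.** For $\rho\ge1$ and $0<\alpha\le2$, a *$(\rho,\alpha)$-kernel* for $G$ is a kernel $\Phi$ of negative type on $\mathbb R^n$ with
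$$(d_G/\rho)^\alpha\le\Phi\le d_G^\alpha .$$
Let $\sigma(G)$ be the infimum of the $\rho$ for which such a kernel exists for some $\alpha$.

Restricting to $\alpha=2$ gives the Euclidean distortion $c_2(G)$ of the orbit space. Taking powers of $\Phi$ decreases $\alpha$ without changing $\rho$. Hence
$$\sigma(G)=\lim_{\beta\downarrow0}\ c_2\big(\mathbb R^n/G,\,d_G^{\beta}\big)^{1/\beta}\le c_2(G).$$
By (1), any pointwise cluster point of $t^{-\alpha}\Phi(x+tv,x+tw)$ as $t\downarrow0$ is a $(\rho,\alpha)$-kernel for $G_x$. Therefore
$$\sigma(G_x)\le\sigma(G).\tag{2}$$

**Theorem 1 (The price is determined by stabilizers).**

*(a) For every $\rho>\max_{x\in\mathcal X}\sigma(G_x)$, there is a continuous strictly $\rho$-monotone invariant $h:\mathcal X\to\mathbb R^m$.*

*(b) Let $h$ be any orbit-separating invariant and $x$ an interior point of $\mathcal X$. Both $\kappa(h)$ and $\kappa^{\rm gr}(h)$ are at least $\sqrt{\sigma(G_x)}$. They are at least $\sigma(G_x)$ if $G_x$ fixes a nonzero vector, in particular if $x\ne0$.*

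*(c) If $h$ is bilipschitz with respect to $d_G$, then (b) holds with $c_2(G_x)$ in place of $\sigma(G_x)$.*

The proof is in Appendix A. To read the result, suppose that $G$ fixes a nonzero vector, as every group of coordinate permutations does. If each stabilizer occurring in $\mathcal X$ also occurs in its interior, then
$$\kappa_G(\mathcal X)=\max_{x\in\mathcal X}\sigma(G_x).$$
In particular, $\kappa_G(\mathbb R^n)=\sigma(G)$ for such groups.

For every $G$, part (a) gives price $1$ on any compact domain on which the action is free. Global obstructions to low distortion therefore do not affect selection there. Part (c) shows that the gain from $c_2$ to $\sigma$ relies on maps that are not bilipschitz.

### C. Groups of price one

To prove $\sigma=1$, it suffices to approximate $d^\alpha$ by kernels of negative type with relative error $o(\alpha)$. The next result achieves this for a class of cones.

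**Proposition 2.** *Let $\theta:\Sigma\times\Sigma\to[0,\pi]$ vanish on the diagonal, and suppose that $\pi-\theta$ is a positive definite kernel. On $[0,\infty)\times\Sigma$, put $d_\theta^2=r^2+r'^2-2rr'\cos\theta$. For $0<\alpha\le1/3$, there is a kernel $\Phi$ of negative type with*
$$(1-7\alpha^2)\,d_\theta^\alpha\le\Phi\le d_\theta^\alpha.$$

**Theorem 2 (Classification and gap).** *If $n\le2$ or $G$ is generated by reflections, then $\sigma(G)=1$. Otherwise $\sigma(G)\ge1+c_0$, where $c_0>0$ is an absolute constant.*

The trivial group counts as generated by reflections. Both proofs are in Appendix B. Together with Theorem 1, this shows that $\kappa_G(\mathbb R^n)=1$ for exactly the listed groups.

The obstruction comes from pairs of samples with two optimal alignments. In a planar rotation quotient, the partners of this kind for a given sample form a single ray. In higher dimensions there is a continuum of such rays, and their effects accumulate.

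### D. Growth with the group

**Theorem 3 (Cyclic shifts).** *There is an absolute constant $c_1>0$ such that the group $\mathbb Z_p$ of cyclic shifts of $\mathbb R^p$ satisfies, for every integer $p\ge2$,*
$$c_1\sqrt{\ln p}\le\sigma(\mathbb Z_p)\le\sqrt{2(1+\ln p)}.$$
*The lower bound on $\rho$ holds even for $(\rho,\alpha)$-kernels defined only on the mean-zero unit vectors, when $p\ge3$.*

The proof is in Appendix C. The main part is the lower bound, which builds on the Fourier method of [7]. A constant factor lost in a kernel inequality would be raised to the power $1/\alpha$, so we need an inequality that loses nothing. We obtain it from a product of tori at geometrically decreasing scales.

## IV. Examples

### A. Planar rotations

For rotations of order $q\ge2$, the price on $\mathbb R^2$ is $1$. For $q=4$, the best guarantee from distortion is $4\sin(\pi/8)\approx1.53$. Moreover, by Theorem 1(c), every bilipschitz invariant loses a factor above $1.23$ on some pool.

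### B. Sign invariance

For $G=\{\pm I\}$, the price is at most $1.29$ in every dimension, whereas the distortion is $\sqrt2$ for $n\ge2$.

To see this, take unit vectors with inner product $t$ and put $w=\sqrt{1-t^2}$. Then $d_G=d_\theta$ with $\theta=\arcsin w$. Let $\theta'=w+(\frac\pi2-1)w^2$. The kernel $\pi-\theta'$ is a power series in $t$ with nonnegative coefficients, so it is positive definite. The arcsine series gives
$$\theta\le w+(\tfrac\pi2-1)w^3\le\theta'\le1.29\,\big(w+\tfrac16w^3+\tfrac3{40}w^5\big)\le1.29\,\theta.$$
For the third inequality, divide by $w$ and use $w^4\ge1.4w^2-0.49$, which leaves a quadratic with negative discriminant. Since $d_\theta^2=(r-r')^2+4rr'\sin^2(\theta/2)$, we get $d_\theta\le d_{\theta'}\le1.29\,d_\theta$. Now apply Proposition 2 to $\theta'$ and let $\alpha\to0$.

### C. Images under quarter turns

Let $C_4$ rotate $N\times N$ images with $N\ge2$, as in the benchmarks of [3]. This group contains no reflection, and it fixes the constant images. The price on $[0,1]^{N\times N}$ is therefore exactly $\sigma(C_4)\ge1+c_0$. It falls to $1$ on every compact invariant domain in which no image equals its own half turn.

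### D. Normalized signals

Let $p$ be an odd prime. By Theorems 1 and 3, the price of cyclic shifts on $\mathbb R^p$ is $\Theta(\sqrt{\log p})$, and the best greedy guarantee has the same order. On the mean-zero unit vectors the action is free, so the price is $1$. The distortion of this smaller quotient is still at least $c_1\sqrt{\ln p}$.

## V. Conclusion

The loss caused by selecting coresets through invariant Euclidean features comes from samples that have symmetries of their own. It is measured by the constants $\sigma(G_x)$, and it can be smaller than the distortion by an unbounded factor.

Several limitations remain. Without a fixed vector, we only locate $\kappa_G(\mathbb R^n)$ between $\sqrt{\sigma(G)}$ and $\sigma(G)$. The constant $c_0$ produced by our proof is very small. We do not give practical bounds on the feature dimension or on the required numerical precision, and we do not treat continuous groups.

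## References

[1] O. Sener and S. Savarese, "Active learning for convolutional neural networks: A core-set approach," ICLR, 2018.

[2] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, vol. 38, 1985.

[3] L. C. Ayres, J. C. M. Bermudez, S. J. M. de Almeida, and R. A. Borsoi, "Group-invariant coresets for data-efficient active learning," arXiv:2607.01089.

[4] J. Cahill, J. W. Iverson, and D. G. Mixon, "Towards a bilipschitz invariant theory," *Appl. Comput. Harmon. Anal.*, vol. 72, 2024.

[5] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, and B. Vose, "Estimating the Euclidean distortion of an orbit space," arXiv:2506.04425.

[6] J. Cahill, J. W. Iverson, D. G. Mixon, and N. Willey, "Approximation theorems in bilipschitz invariant theory," arXiv:2603.23643.

[7] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, vol. 334, 2006.

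[8] A. Das and C. Rosendal, "A sphere obstruction for the Hilbert shift quotient," arXiv:2610.31468.

[9] N. Alon, M. Bădoiu, E. D. Demaine, M. Farach-Colton, M. Hajiaghayi, and A. Sidiropoulos, "Ordinal embeddings of minimum relaxation: General properties, trees, and ultrametrics," *ACM Trans. Algorithms*, vol. 4, 2008.

[10] N. Venet, "Nonexistence of fractional Brownian fields indexed by cylinders," arXiv:1612.05983.

[11] D. Bilyk and P. Grabner, "Positive definite singular kernels on two-point homogeneous spaces," arXiv:2410.22104.

[12] M. Mendel and A. Naor, "Expanders with respect to Hadamard spaces and random graphs," arXiv:1306.5434.

[13] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[14] L.-A. Gottlieb and R. Krauthgamer, "A nonlinear approach to dimension reduction," arXiv:0907.5477.

[15] E. Arias-Castro, "Some theory for ordinal embedding," arXiv:1501.02861.

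[16] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[17] I. Agarwal, O. Regev, and Y. Tang, "Nearly optimal embeddings of flat tori," arXiv:2005.00098.

## Appendix A: Proof of Theorem 1

### Upper bound

Fix $\rho>\max_{x\in\mathcal X}\sigma(G_x)$ and $0<\varepsilon<1$. It suffices to construct a strictly $\rho'$-monotone map with $\rho'\to\rho$ as $\varepsilon\to0$. Suppose first that $\mathcal X$ is compact, and work on $Y=\mathcal X/G$.

**Local features.** By (1), finitely many open balls $U_i$ cover $Y$ and carry kernels $\Phi_i$ of negative type with
$$\rho^{-\alpha}\delta\le\Phi_i\le\delta,\qquad\delta:=d^\alpha.$$
We may take a common $\alpha\le1$, so that $\delta$ is a metric. Choose $\delta$-Lipschitz functions $w_i\ge0$ that vanish outside $U_i$ and satisfy $\sum w_i^2=1$. Let $L$ be one plus the Lipschitz constant of $w=(w_i)$. For $M>0$, choose unit vectors $\psi_i(x)$, $x\in U_i$, with inner products $e^{-M\Phi_i}$.

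**Global features.** Put $\tau=\varepsilon/(8L)$, let $Z$ be a finite $\tau$-net of $(Y,\delta)$, and set
$$v(x)=\big(e^{-M(\tau+\delta(x,z))}\big)_{z\in Z}.$$
As $M\to\infty$, both $\sup\|v\|$ and the Lipschitz constant of $v$ tend to zero. Write $\delta=\delta(x,y)$ and $b=\langle v(x),v(y)\rangle$. For large $M$,
$$e^{-M(\delta+4\tau)}\le b\le|Z|e^{-2M\tau}e^{-M\delta}\le\varepsilon e^{-M\delta}.\tag{A.1}$$
The first inequality uses a net point close to $x$, and the second uses the triangle inequality.

**Gluing.** Put $\omega=\sqrt{1-\|v\|^2}\,w$, and define unit vectors
$$\psi(x)=\Big(\bigoplus_i\omega_i(x)\psi_i(x)\Big)\oplus v(x).$$
Let $k=\langle\psi(x),\psi(y)\rangle$ and $a=\langle\omega(x),\omega(y)\rangle$. For large $M$, the unit vector $(\omega,v)$ is $L$-Lipschitz. Thus
$$1-L^2\delta^2\le a+b\le1,\qquad ae^{-M\delta}+b\le k\le ae^{-s}+b,$$
where $s=M\rho^{-\alpha}\delta$. By (A.1),
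$$k\le e^{-s}+b(1-e^{-s})\le e^{-s}(1+\varepsilon s)\le e^{-(1-\varepsilon)s}.$$
If $\delta\le1/(2L)$, then $k\ge(1-L^2\delta^2)e^{-M\delta}\ge e^{-(M+L)\delta}$. Otherwise $4\tau\le\varepsilon\delta$, and we use $k\ge b$ and (A.1). For $M\ge L/\varepsilon$, both cases give $k\ge e^{-(1+\varepsilon)M\delta}$.

Consequently, $\Psi(x,y)=\|\psi(x)-\psi(y)\|^2$ satisfies
$$F(d/\rho_1)\le\Psi\le F(d),\tag{A.2}$$
with $F(t)=2-2e^{-(1+\varepsilon)Mt^\alpha}$ and $\rho_1=\rho\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{1/\alpha}$. If instead $\mathcal X=\mathbb R^n$, a $(\rho,\alpha)$-kernel gives (A.2) directly, with $F(t)=t^\alpha$ and $\rho_1=\rho$.

**Finite dimension.** In both cases, there is $\gamma>1$ such that $F((1+\varepsilon)t)\ge\gamma F(t)$ for all distances $t$ occurring in $\mathcal X$. Hence $d(x',y')>(1+\varepsilon)\rho_1d(x,y)$ implies $\Psi(x',y')\ge\gamma\Psi(x,y)$ and $\Psi(x',y')>0$. Also, $\Psi$ is comparable to $d^\alpha$, so the image of $\psi$ is doubling. Applying (GK) with $(1+\eta)^4<\gamma$ gives a continuous strictly $(1+\varepsilon)\rho_1$-monotone map. This proves (a).

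### Lower bounds

The next lemma combines a packing argument, as in [15], with summation over scales, as in [16]. Limits of bounded sequences below are taken along a fixed free ultrafilter.

**Lemma 1.** *Let $H\le O(n)$ be finite, and let $h:\mathbb R^n\to\mathbb R^m$ be nonconstant, $H$-invariant and $\rho$-monotone for $d=d_H$. Then $\sigma(H)\le\rho$. If $h$ is bilipschitz, then $c_2(H)\le\rho$.*

*Proof.* Let $F(t)=\sup\{D_h(x,y):d(x,y)\le t\}$. This is finite, by comparison with any pair at distance greater than $\rho t$. For $\rho'>\rho$, monotonicity gives
$$F(d/\rho')\le D_h\le F(d).\tag{A.3}$$
Fix a unit vector $e$. The images of the points $je/N$, $0\le j\le N$, lie in a ball of radius $F(1)$ and are $F(1/(\rho'N))$-separated. Comparing volumes in $\mathbb R^m$ gives $F(t)=O(t^{1/m})$ as $t\to0$. In particular, $h$ is continuous.

With $\alpha=1/m$, the number $A=\int_0^\infty(1-e^{-F(t)^2})t^{-\alpha-1}dt$ is finite and positive. By (A.3) and homogeneity of $d$,
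$$\Phi(x,y)=\frac1A\int_0^\infty\big(1-e^{-D_h(\lambda x,\lambda y)^2}\big)\lambda^{-\alpha-1}\,d\lambda$$
is a $(\rho',\alpha)$-kernel.

If $h$ is bilipschitz, then $F(t)\asymp t$, so $A_T=\int_{1/T}^TF(t)^2t^{-3}dt\to\infty$. Multiplying both endpoints by a fixed factor changes this integral by $O(1)$. Hence the limit of $A_T^{-1}\int_{1/T}^TD_h(\lambda x,\lambda y)^2\lambda^{-3}d\lambda$ is a $(\rho',2)$-kernel. ∎

Let $\kappa<\infty$ be either $\kappa(h)$ or $\kappa^{\rm gr}(h)$.

**Four-point pools.** We claim the following.

(∗) *If $x'$ and $y'$ are at distance greater than $\kappa d(x,y)$ from each other and from both $x$ and $y$, then $D_h(x',y')\ge D_h(x,y)$.*

We may assume $d(x,y)>0$. On the pool $\{x,y,x',y'\}$ with $K=3$, we have $r^*\le d(x,y)$, so no output can omit $x'$ or $y'$. Omitting either endpoint of a $D_h$-closest pair minimizes $r_h$. Thus, if $\kappa=\kappa(h)$, the only closest pair is $\{x,y\}$.

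If $\kappa=\kappa^{\rm gr}(h)$, take a greedy output, and say that it omits $y$. Then
$$D_h(x',y')\ge\min\{D_h(y,x),D_h(y,x'),D_h(y,y')\}.$$
On the pool $\{x,y,x'\}$ with $K=2$, a run started at $y$ must select $x'$. So $D_h(y,x')\ge D_h(y,x)$, and likewise for $y'$. This proves (∗).

**Local monotonicity.** Let $H$ be the stabilizer of the given interior point. Translate that point to $0$. By (1), we may regard $h$ as an $H$-invariant map on a ball $B(0,r)$ that satisfies (∗) for $d=d_H$.

Take $x,y,x',y'\in B(0,r/10)$ with $d(x',y')>\kappa^2d(x,y)$. Choose $t$ with $\kappa d(x,y)<t<d(x',y')/\kappa$, so that $\kappa t<r/5$. For a unit vector $e$, the points $u=\frac r2e$ and $v=(\frac r2+t)e$ are at distance $t$ from each other and at least $2r/5$ from the other four. Two applications of (∗) give
$$D_h(x,y)\le D_h(u,v)\le D_h(x',y').$$
So $h$ is $\kappa^2$-monotone on $B(0,r/10)$.

**Rescaling.** Put $h_j(v)=(h(v/j)-h(0))/D_h(0,e/j)$. Divide the segment $[v,w]$ into $\lfloor\kappa^2\|v-w\|\rfloor+1$ equal pieces, and compare each with the pair $(0,e)$. For large $j$, this gives
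$$\|h_j(v)-h_j(w)\|\le\kappa^2\|v-w\|+1.\tag{A.4}$$
The limit $h_\infty$ therefore exists on $\mathbb R^n$. It is $H$-invariant and $\kappa^2$-monotone, satisfies (∗) and (A.4), and has $D_{h_\infty}(0,e)=1$. Lemma 1 gives $\sigma(H)\le\kappa^2$.

**A fixed vector.** Suppose that $H$ fixes $e$. Translation along $e$ then preserves $d_H$. By (A.4), the $H$-invariant map
$$\tilde h(v)=\lim_j\big(h_\infty(v+je)-h_\infty(je)\big)$$
exists. It is nonconstant, since monotonicity gives $D_{\tilde h}(0,2\kappa^2e)\ge1$.

Let $d(x',y')>\kappa d(x,y)$. For each $i$ and all large $j$, (∗) gives
$$D_{h_\infty}(x+ie,y+ie)\le D_{h_\infty}(x'+je,y'+je).$$
Taking the limit in $j$ and then in $i$ shows that $\tilde h$ is $\kappa$-monotone. Hence $\sigma(H)\le\kappa$, which proves (b).

If $h$ is bilipschitz, so are $h_\infty$ and $\tilde h$. The second part of Lemma 1 then gives (c). ∎

## Appendix B: Proofs of Proposition 2 and Theorem 2

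### Proof of Proposition 2

Put $c=\cos(\pi\alpha/2)$. On the strip $s\in\mathbb R$, $0\le\theta\le2\pi$, define
$$U(s,\theta)=\operatorname{Re}\Big[\Big(2\sin\frac{\theta+is}2\Big)^{\alpha}\Big],\qquad R(s,\theta)=2\cosh\frac{\alpha s}2\,\cos\frac{\alpha(\pi-\theta)}2-U(s,\theta).$$
The sine has nonnegative real part, and we take the principal power. The function $R$ is continuous, even in $s$, and harmonic in the interior. It is bounded, because for $s>0$
$$2\sin\frac{\theta+is}2=e^{s/2}e^{i(\pi-\theta)/2}\big(1-e^{-s+i\theta}\big),$$
so the growing terms cancel.

On both boundary lines, $R$ equals $c\,\big(2\cosh\frac{\alpha s}2-|2\sinh\frac s2|^\alpha\big)$. With $s=\ln(r/r')$, this is
$$c\,(rr')^{-\alpha/2}\big(r^\alpha+r'^\alpha-|r-r'|^\alpha\big),$$
which is positive definite because $|r-r'|^\alpha$ has negative type. By Bochner's theorem, it equals $\int\cos(\xi s)\,d\mu(\xi)$ for a finite positive measure $\mu$. A bounded harmonic function on a strip, continuous up to the boundary, is determined by its boundary values. Therefore
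$$R(s,\theta)=\int\cos(\xi s)\,\frac{\cosh(\xi(\pi-\theta))}{\cosh(\xi\pi)}\,d\mu(\xi).$$

The kernel $\cosh(\xi(\pi-\theta))$ is a power series in $\pi-\theta$ with nonnegative coefficients, so it is positive definite on $\Sigma$. Hence $\frac12(rr')^{\alpha/2}R(\ln(r/r'),\theta)$ is the Gram kernel of a map $f$ with $\|f\|^2=cr^\alpha$. Set $f=0$ at $r=0$. The squared distance between images of points with $r,r'>0$ is
$$\Phi=(rr')^{\alpha/2}U-(r^\alpha+r'^\alpha)\Big(\cos\frac{\alpha(\pi-\theta)}2-c\Big).$$

Since $|2\sin\frac{\theta+is}2|^2=d_\theta^2/(rr')$, the first term lies between $c\,d_\theta^\alpha$ and $d_\theta^\alpha$. The last bracket lies between $0$ and $\pi\alpha^2\theta/4$. Moreover, $d_\theta\ge\max(r,r')\,\theta/\pi$, so $(r^\alpha+r'^\alpha)\theta/\pi\le2d_\theta^\alpha$. It follows that
$$\Big(1-\frac{\pi^2\alpha^2}8-\frac{\pi^2\alpha^2}2\Big)d_\theta^\alpha\le\Phi\le d_\theta^\alpha.$$
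The same bounds hold at $r'=0$, where $\Phi=cr^\alpha$. Finally, $5\pi^2/8<7$. ∎

### Proof of Theorem 2

**Groups with $\sigma=1$.** The quotient by a reflection group is isometric to a Weyl chamber [5]. The remaining groups in dimension at most two are the rotation groups of order $q$. For these, $d_G=d_\theta$ over the unit circle of $\mathbb C$, with $\theta(\omega,\omega')=\frac1q\arccos\langle\omega^q,\omega'^q\rangle$. The kernel
$$\pi-\theta=\pi-\frac\pi{2q}+\frac1q\arcsin\langle\omega^q,\omega'^q\rangle$$
is positive definite. Proposition 2 gives $\sigma(G)\le(1-7\alpha^2)^{-1/\alpha}$, which tends to $1$.

From now on, $n\ge3$ and $G$ is not generated by reflections.

**Reduction to a free action.** Choose $H$ minimal among the stabilizers that are not generated by reflections. Let $W$ be the orthogonal complement of its fixed space. For $0\ne w\in W$, the group $H_w$ is a proper subgroup of $H$. It is also a stabilizer in $G$: if $H=G_x$, then $H_w=G_{x+tw}$ for small $t>0$. So $H_w$ is generated by reflections.

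Suppose that the subgroup $H'$ generated by the reflections of $H$ is nontrivial. The group $H$ permutes the chambers of $H'$, and $H'$ is transitive on them. Hence $H=H'\Gamma$, where $\Gamma$ is the stabilizer of one open chamber. By averaging, $\Gamma$ fixes a point $w\in W$ of that chamber. This point lies on no mirror, so $w\neq0$ and $H_w$ is trivial. Then $H=H'$, a contradiction.

Thus $H$ contains no reflection and acts freely on $W\setminus\{0\}$, and $\dim W\ge2$. By (2), it suffices to bound $\sigma(H)$. Write $d=d_H$.

**A local model.** Let $2\phi\in(0,\pi]$ be the least angle between $w$ and $gw$, over $0\ne w\in W$ and $1\ne g\in H$. A minimizing $g$ rotates some plane $E\subseteq W$ by $2\phi$. If $2\phi=\pi$, then $H=\{1,g\}$ with $g=-I$ on $W$, and any plane will do. Identify $E$ with $\mathbb C$, and put
$$\tau=2\sin(\phi/2)\le\sqrt2,\qquad x=1/\tau,\qquad y=e^{-i\phi}/\tau,\qquad gy=e^{i\phi}/\tau.$$
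Then $\|x-y\|=\|x-gy\|=1$. Every $k\ne1$ in $H$ moves $x$ and $y$ by at least $2\sin\phi/\tau\ge\sqrt2$.

For $k\notin\{1,g\}$, we have $\langle ky,y+gy\rangle\le2\tau^{-2}\cos2\phi$. Since $y+gy=2x\cos\phi$,
$$\|x-ky\|^2\ge\frac2{\tau^2}\Big(1-\frac{\cos2\phi}{\cos\phi}\Big)=2+\frac1{\cos\phi}\ge3.$$
Consequently, $d$ is Euclidean on each of $B(x,\frac1{10})$ and $B(y,\frac1{10})$. For $a$ in the first ball and $b$ in the second, $d(a,b)=\min\{\|a-b\|,\|a-gb\|\}$.

Since $n\ge3$, there is a unit vector $z\perp E$, and $gz\perp E$ as well. Let $\ell=1/20$ and $0<\epsilon\le\ell$. Consider the points
$$a=x+u+iv,\qquad b=e^{-i\phi}(x+u'+iv')+tz,$$
with $u,u',t\in[0,\ell]$ and $v,v'\in\{\pm\epsilon\}$. They lie in the two balls. With $A=1+\tau u$ and $A'=1+\tau u'$, expanding the two norms gives
$$d(a,b)^2=Q-2\cos(\phi/2)\,|Av'-A'v|+(v-v')^2+\tau^2vv',\tag{B.1}$$
where $Q=(u-u')^2+AA'+t^2\in[1,1.2]$.

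**Logarithmic energy.** Put $\mathcal E(\mu,\mu')=-\iint\ln d\;d\mu\,d\mu'$. Let $\mu$ be a compactly supported signed measure of mass zero and total variation $\|\mu\|$, with $\ln d$ integrable for $|\mu|\otimes|\mu|$.

If $\Phi$ is a $(\rho,\alpha)$-kernel, then $\iint\beta^{-1}(\Phi^\beta-1)\,d\mu\,d\mu\le0$ for $0<\beta\le1$. Dominated convergence gives $\iint\ln\Phi\,d\mu\,d\mu\le0$. Since $|\alpha^{-1}\ln\Phi-\ln d|\le\ln\rho$, we obtain
$$\mathcal E(\mu,\mu)\ge-\|\mu\|^2\ln\sigma(H).\tag{B.2}$$

**A measure of negative energy.** Let $N=200^2$. Let $\mu_0$ be length measure on the segment of points $a$ with $v=\epsilon$, minus length measure on the segment with $v=-\epsilon$. For $1\le j\le N$, define $\mu_j$ in the same way from the points $b$ with $t=t_j:=j\ell/N$. All implied constants below are absolute.

Distances within each ball are Euclidean. Hence, for every $j\ge0$,
$$\mathcal E(\mu_j,\mu_j)=\iint_{[0,\ell]^2}\ln\Big(1+\frac{4\epsilon^2}{(u-u')^2}\Big)du\,du'\le4\pi\ell\epsilon.$$
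For distinct $i,j\ge1$, the denominator gains the term $(t_i-t_j)^2$, so $\mathcal E(\mu_i,\mu_j)=O(\epsilon^2)$.

Between the balls, (B.1) gives
$$-\ln d(a,b)=-\tfrac12\ln Q+\frac{\cos(\phi/2)}Q|Av'-A'v|+O(\epsilon^2).$$
Sum over the four choices of $(v,v')$ with the sign of $vv'$. The first term cancels, and the absolute values sum to $-4\epsilon\min(A,A')\le-4\epsilon$. Since $\cos(\phi/2)/Q\ge1/2$,
$$\mathcal E(\mu_0,\mu_j)\le-2\ell^2\epsilon+O(\epsilon^2)\qquad(j\ge1).$$

For $\mu=\sqrt N\mu_0+\sum_{j\ge1}\mu_j$, we conclude that
$$\mathcal E(\mu,\mu)\le8\pi N\ell\epsilon-4N^{3/2}\ell^2\epsilon+O(\epsilon^2)=(8\pi-40)N\ell\epsilon+O(\epsilon^2).$$
For a small absolute $\epsilon$, this is at most a negative absolute constant. Also $\|\mu\|=2\ell(N+\sqrt N)$ is absolute. The gap now follows from (B.2). ∎

## Appendix C: Proof of Theorem 3

**Choice of frequencies.** Fix $J\ge1$. Put $n_j=4^{J+1-j}$ for $0\le j\le J$, and $M=Jn_0$. The number of $m\in\mathbb Z^{n_j}$ with $\|m\|^2\le n_j$ is at most $(e\sum_{k\in\mathbb Z}e^{-k^2})^{n_j}<5^{n_j}$. A union bound for a uniformly random vector therefore yields $b_j\in\{1,\dots,5^{n_j}\}^{n_j}$ such that
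$$m\cdot b_j=0,\quad m\ne0\quad\Longrightarrow\quad\|m\|^2>n_j.\tag{C.1}$$
In particular, the entries of $b_j$ are distinct.

Let $Q_0=1$, $Q_{j+1}=2M5^{n_j}Q_j$, and $a=(Q_0b_0,\dots,Q_Jb_J)$. Since $\ln Q_{J+1}=O(4^J)$, for large $p$ we can choose $J$ with $Q_{J+1}\le p$ and $n_0=\Omega(\ln p)$. Bounded values of $p$ are covered by decreasing $c_1$.

The entries of $a$ are distinct and lie in $(0,p/2)$. The corresponding real Fourier modes span a mean-zero subspace of $\mathbb R^p$ isometric to $\bigoplus_j\mathbb C^{n_j}$. In it, consider the torus
$$x(\vartheta)=\big(2^{-j}e^{i\vartheta_j}\big)_{j=0}^J,\qquad\vartheta_j\in(\mathbb R/2\pi\mathbb Z)^{n_j},$$
with exponentials taken entrywise. The shift acts by $\vartheta\mapsto\vartheta+2\pi a/p$. The torus lies on a sphere, so by scaling it suffices to consider a $(\rho,\alpha)$-kernel $\Phi$ defined only on this torus.

Apply Parseval's identity to a Hilbert-valued map realizing $\Phi$. This map is continuous and shift-invariant, so averaging over uniform $\omega$ gives
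$$\bar\Phi(\vartheta):=\mathbb E_\omega\,\Phi\big(x(\omega),x(\omega+\vartheta)\big)=\sum_{m\cdot a\equiv0\ (\mathrm{mod}\ p)}c_m\big(1-\cos(m\cdot\vartheta)\big),$$
with summable $c_m\ge0$. Writing $d(\vartheta)=d(x(0),x(\vartheta))$, we have $(d/\rho)^\alpha\le\bar\Phi\le d^\alpha$.

**Two random displacements.** Under the law $\nu$, all coordinates of $\vartheta$ are independent. Those in block $j<J$ are centered Gaussians of variance $2(j+1)/n_j$, and those in block $J$ are uniform.

Under the law $\nu'$, first draw $I\in\{0,\dots,J\}$ with $\Pr(I>j)=e^{-(j+1)}$ for $0\le j<J$. The blocks $j\ge I$ are then independent and uniform, and the others are zero.

We claim that $\hat\nu(m)\le\hat\nu'(m)$ whenever $m\cdot a\equiv0\pmod p$. Let $m_j$ be the last nonzero block of $m\neq0$. If $j=J$, both sides vanish. Otherwise,
$$\hat\nu'(m)=e^{-(j+1)},\qquad\hat\nu(m)=\exp\Big(-\sum_{i\le j}(i+1)\|m_i\|^2/n_i\Big).$$
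If some $\|m_i\|^2\ge M$, then $\hat\nu(m)\le e^{-J}\le\hat\nu'(m)$. If not, then $\|m_i\|_1<M$ and $Q_i|m_i\cdot b_i|\le Q_{i+1}/2$ for all $i$. This gives $|m\cdot a|<p$, so $m\cdot a=0$. The blocks before $j$ contribute less than $Q_j$ in absolute value, so $m_j\cdot b_j=0$. Now (C.1) proves the claim.

It follows that $\mathbb E_{\nu'}\bar\Phi\le\mathbb E_\nu\bar\Phi$. Jensen's inequality on both sides gives
$$\exp\big(\mathbb E_{\nu'}\ln d\big)\le\rho\,\big(\mathbb E_\nu d^2\big)^{1/2}.\tag{C.2}$$

**Distances under the two laws.** First,
$$\mathbb E_\nu d^2\le\sum_{j<J}2(j+1)4^{-j}+8\cdot4^{-J}<6.$$

Under $\nu'$, condition on $I=j$ and write $k=n_j\ge4$. Keeping only block $j$, we have
$$d(\vartheta)\ge4^{-j}\sqrt{n_0}\,\Delta,\qquad\Delta=k^{-1/2}\min_{t\in\mathbb R}\|e^{i\vartheta_j}-e^{itb_j}\|.$$
For $0<r\le1$, the curve $e^{itb_j}$ has an $r\sqrt k$-net of at most $5^{k+1}/r$ points. A chordal ball of radius $2r\sqrt k$ lies in an angular ball of radius $\pi r\sqrt k$. Its uniform measure is thus at most $(r\sqrt{2\pi e}/2)^k\le(3r)^k$. Hence
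$$\Pr(\Delta\le r)\le5\cdot15^kr^{k-1}\le(64r)^{k-1}.$$
In particular, $\Pr(64\Delta\le u)\le u$ for $0<u\le1$, so $\mathbb E\ln\Delta\ge-\ln(64e)$.

Since $\mathbb EI<1$, the left side of (C.2) is at least $\sqrt{n_0}/(256e)$. Therefore
$$\rho\ge\frac{\sqrt{n_0}}{256e\sqrt6}=\Omega\big(\sqrt{\ln p}\big).$$

**Upper bound.** We use Gaussian densities, as is done for tori in [17]. Let $f_x$ be the average of the $p$ Gaussian densities with identity covariance centered at the shifts of $x$, and put $k(x,y)=\int\sqrt{f_xf_y}$. For two single Gaussians, the corresponding integral is $e^{-\|x-y\|^2/8}$. The Cauchy–Schwarz inequality and subadditivity of the square root give
$$e^{-d^2/8}\le k\le\min\{1,\,p\,e^{-d^2/8}\}.$$

Let $\xi$ be a standard exponential variable and $0<\alpha\le1$. The kernel
$$\alpha\int_0^\infty\big(1-k(\lambda x,\lambda y)\big)\lambda^{-\alpha-1}d\lambda$$
has negative type and lies between $d^\alpha\,\mathbb E(8\xi+8\ln p)^{-\alpha/2}$ and $d^\alpha\,\mathbb E(8\xi)^{-\alpha/2}$. Letting $\alpha\to0$ yields
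$$2\ln\sigma(\mathbb Z_p)\le\mathbb E\ln(\xi+\ln p)-\mathbb E\ln\xi\le\ln(1+\ln p)+\ln2,$$
since $-\mathbb E\ln\xi$ is Euler's constant, which is less than $\ln2$. ∎
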